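# Finite-Time Optimization via Rough Minimizer Sets: A Sharp Hölder Threshold for Scaled PI Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the scaled proportional–integral (PI) flow of Zhou, Li and Nagahara can converge in finite time on a Polyak–Łojasiewicz objective whose minimizers are not isolated. The deciding quantity is the Hölder exponent $\nu$ of the Hessian, and less regularity helps. If the scaling exponent satisfies $\alpha\ge-2\nu$, almost no trajectory settles in finite time. If $\nu>1/2$, almost no trajectory converges, whatever $\alpha$ is. Both thresholds are sharp. For $\nu<1/2$, every smooth objective of this type has an arbitrarily $C^{2,\nu}$-small perturbation on which all trajectories stop at a minimizer in finite time, for every $\alpha<-2\nu$.

## I. Introduction

State-dependent scaling is a standard way to turn asymptotic convergence into finite-time convergence. It has been applied to gradient flows [2], [3] and to general exponentially stable algorithms [4]. Zhou, Li and Nagahara [1] applied it to a family of gradient–momentum flows. One member of that family is the scaled PI flow

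$$
\dot\theta=\|z\|^\alpha\big(-(1-\beta)\nabla f(\theta)+\beta v\big),\qquad
\dot v=-\kappa\|z\|^\alpha\nabla f(\theta), \tag{1}
$$

where $z=(\nabla f(\theta),v)$, $\beta\in(0,1)$ and $\kappa>0$. They prove its finite-time stability for $\alpha\in[-1,0)$ when $f$ is strongly convex. The later finite-time inertial designs of Shi [5] allow degenerate minima, but still concern an isolated minimizer.

In overparameterized problems the minimizers typically form a manifold, near which the Polyak–Łojasiewicz (PL) inequality holds [10]. The flow (1) dissipates energy only through the gradient, which vanishes on that manifold. Can the flow nevertheless stop there, and how strong must the scaling be?

The existing theory does not decide this. Without scaling, (1) is the inertial Newton system of [6] with zero viscous friction, whereas the PL rates for that system in [7] require positive friction. Very weak friction is known to permit nonconvergence on a continuum of minimizers, both when it vanishes with time [8] and when it vanishes with speed [9]. In those works the friction law is prescribed. In (1), any friction along the minimizers has to be produced by the objective itself.

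We show that the amount of friction available is set by the regularity of the Hessian. If $\nabla^2f$ is $\nu$-Hölder and no minimizer is isolated, finite-time settling from a set of positive measure requires

$$\alpha<-2\nu .$$

If $\nu>1/2$, almost every trajectory fails to converge. Conversely, a small change of variables roughens any smooth PL objective so that the threshold $-2\nu$ is attained. For $\nu<1/2$ it also makes all trajectories converge. Thus objectives with the same gradient-dominance order, the quantity matched to $\alpha$ in [1], can require entirely different scalings.

Several ideas in the proofs are classical. Geodesic motion along the minimum set of a constraining potential goes back to Rubin and Ungar [11]. Lemma 3.3 uses the invariant cones of [15]. Lemma 3.4 uses Young's estimate [12] in the inductive form of Davie [13]. The exponent $1/2$ plays a related role for the Levi-Civita connection of $C^{1,\nu}$ submanifolds [14]. The perturbation is a Weierstrass series with Whitney-type cutoffs.

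Section II collects the geometric tools. Section III proves the results, and Section IV applies them to three examples.

## II. Preliminaries

Norms are Euclidean or the induced operator norms. The norm of $C^{k,\nu}$ is the sum of the suprema of the derivatives up to order $k$ and the $\nu$-Hölder seminorm of the $k$th derivative. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

**Definition 2.1.** Let $\nu\in(0,1]$ and $r\in(0,\infty]$. The class $\mathcal F_\nu(r)$ consists of the nonconstant $f\in C^2(\mathbb R^n)$ with $\min f=0$ for which there are $L,K,\mu>0$ such that

$$
\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le K\|x-y\|^\nu\qquad\text{for all }x,y,
$$

and $\|\nabla f(x)\|^2\ge2\mu f(x)$ whenever $f(x)<r$.

The case $r=\infty$ is global gradient dominance of order two. A finite $r$ accommodates any coercive $C^3$ function satisfying the PL inequality on $\{f<r\}$. It suffices to compose it with a smooth nondecreasing function that is the identity on $[0,r]$ and constant on $[r+1,\infty)$.

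Write $M=\{f=0\}$. For $x\in M$, let $H_x=\nabla^2f(x)$, let $P_x$ be the orthogonal projector onto $\ker H_x$, and let $Q_x=I-P_x$.

**Theorem 2.2** ([10, Theorem 2.16 and Corollary 2.17]). *If a $C^2$ function satisfies the PL inequality with constant $\mu$ near a minimizer $x$, then $M$ is a $C^1$ submanifold near $x$. Its tangent space at $x$ is $\ker H_x$, and the nonzero eigenvalues of $H_x$ are at least $\mu$.*

**Lemma 2.3.** *Let $f\in\mathcal F_\nu(r)$. If $f(\theta)<r$, then*

$$
\mu^2\operatorname{dist}(\theta,M)^2\le2\mu f(\theta)\le\|\nabla f(\theta)\|^2\le2Lf(\theta)\le L^2\operatorname{dist}(\theta,M)^2. \tag{2}
$$

*For $x,y\in M$ and $\theta\in\mathbb R^n$, we have $H_x\neq0$ and*

$$
\|\nabla f(\theta)-H_x(\theta-x)\|\le K\|\theta-x\|^{1+\nu},\qquad
\|P_x-P_y\|\le\tfrac{2K}{\mu}\|x-y\|^\nu. \tag{3}
$$

*If $r=\infty$, then $M$ is connected.*

*Proof.* Along a nonconstant gradient trajectory in $\{f<r\}$, the value of $f$ decays exponentially and $-\frac{d}{dt}\sqrt{2f/\mu}\ge\|\nabla f\|$. Hence the trajectory from $\theta$ converges to a point of $M$ and has length at most $\sqrt{2f(\theta)/\mu}$. This standard argument gives the first inequality in (2). The others follow from the PL inequality and $L$-smoothness. The convergence is locally uniform in $\theta$, so for $r=\infty$ the set $M$ is a continuous image of $\mathbb R^n$.

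The set $\{x\in M:H_x=0\}$ is closed, and it is open in $\mathbb R^n$ by Theorem 2.2. Since $f$ is nonconstant, it is empty.

The first bound in (3) is Taylor's formula. The second follows from $P_y-P_x=Q_xP_y-(Q_yP_x)^\top$ and $\mu\|Q_xP_y\|\le\|(H_x-H_y)P_y\|$. ∎

Since $M$ need not be $C^2$, we use the following notion of geodesic. On a $C^2$ submanifold it is the usual requirement that the tangential acceleration vanish.

**Definition 2.4.** A *complete geodesic* of $M$ is a unit-speed $C^1$ curve $\Gamma:\mathbb R\to M$ such that, for every $t$,

$$P_{\Gamma(t)}\big(\Gamma'(t+h)-\Gamma'(t)\big)=o(h)\qquad(h\to0).$$

## III. Main results

Throughout this section $f\in\mathcal F_\nu(r)$, $\beta\in(0,1)$, $\kappa>0$ and $\alpha<0$. Initial states belong to

$$\mathcal D=\Big\{(\theta,v): f(\theta)+\tfrac{\beta}{2\kappa}\|v\|^2<r\Big\}.$$

For $r=\infty$ this is the whole state space.

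### A. Scaled PI flow

Set $u=\sqrt{\beta/\kappa}\,v$, $a=(1-\beta)/\sqrt{\beta\kappa}$ and $ds=\sqrt{\beta\kappa}\,\|z\|^\alpha dt$. With primes denoting $d/ds$, the flow (1) becomes

$$
\theta'=u-ag,\qquad u'=-g,\qquad g:=\nabla f(\theta). \tag{4}
$$

This vector field is $C^1$ and globally Lipschitz. Define $\rho\ge0$ by $\rho^2=2f(\theta)+\|u\|^2$, which is twice the Lyapunov function of [1]. Then

$$
(\rho^2)'=-2a\|g\|^2. \tag{5}
$$

Thus $\mathcal D$ is forward invariant. By (2), on $\mathcal D$ we have $\|z\|\asymp\rho$ and $\|\theta'\|+\|u'\|\le C\rho$, and the equilibria are the points of $M\times\{0\}$.

A nonconstant solution of (4) never meets $\{z=0\}$. The corresponding solution of (1) runs through the same orbit during $[0,T)$, where

$$
T=\frac1{\sqrt{\beta\kappa}}\int_0^\infty\|z\|^{|\alpha|}\,ds\asymp\int_0^\infty\rho^{|\alpha|}\,ds. \tag{6}
$$

We call $T$ the *settling time*. If $T<\infty$, then $f(\theta)\to0$ and $v\to0$ as $t\uparrow T$, because $\rho$ is monotone. If $\theta$ also has a limit, the trajectory *converges in finite time*, and we continue it as a constant. For $\alpha\ge-1$ the speed is bounded, so the two properties coincide.

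Following [16], the flow is *finite-time semistable* on $\mathcal D$ if every trajectory in $\mathcal D$ converges in finite time and every equilibrium in $\mathcal D$ is Lyapunov stable.

### B. Stability analysis: regularity prevents stopping

We measure the motion transverse to $M$ by

$$N=\|g\|+\|\nabla^2f(\theta)u\|.$$

**Lemma 3.1.** *There are $\tau,C_1>0$, independent of the trajectory, such that for all $s\ge0$,*

$$
\max_{[s,s+\tau]}N\le C_1\big(N(s)+\rho(s)^{1+\nu}\big),\qquad
N(s+\tau)\le\tfrac14N(s)+C_1\rho(s)^{1+\nu}.
$$

*Proof.* Let $x\in M$ be nearest to $\theta(s)$, and put $H=H_x$. By (2) and the speed bound, $\|\theta(s+h)-x\|\le C(1+h)\rho(s)$ for $h\ge0$. Set

$$Y_1=H(\theta-x),\qquad Y_2=Hu,\qquad R=g-Y_1.$$

At time $s+h$, (3) and the Hölder bound on the Hessian give

$$\|R\|+\big|N-\|Y_1\|-\|Y_2\|\big|\le C(1+h)^2\rho(s)^{1+\nu}.$$

The vectors $Y_1,Y_2$ lie in the range of $H$ and satisfy

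$$Y_1'=-aHY_1+Y_2-aHR,\qquad Y_2'=-HY_1-HR.$$

In an eigenbasis of $H$, the homogeneous system splits into blocks $\left(\begin{smallmatrix}-a\lambda&1\\-\lambda&0\end{smallmatrix}\right)$ with $\lambda\in[\mu,L]$. These form a compact family of Hurwitz matrices, so their exponentials are uniformly bounded by $Ce^{-ch}$. Variation of constants yields

$$N(s+h)\le Ce^{-ch}N(s)+C(1+h)^2\rho(s)^{1+\nu}.$$

Choose $\tau$ with $Ce^{-c\tau}\le1/4$. ∎

**Lemma 3.2.** *There is $\lambda_1>0$ such that every trajectory of (4) in $\mathcal D$ is of one of two types:*

- *fast: $\rho(s)\le e^{-\lambda_1s}$ for all large $s$;*
- *slow: $\rho>0$, and $N=O(\rho^{1+\nu})$ and $\|g\|=o(\rho)$ as $s\to\infty$.*

*Proof.* Equilibria are fast. Suppose $\lim\rho>0$. Then $N=O(\rho^{1+\nu})$ because $N\le C\rho$. Moreover, $g$ is Lipschitz in $s$ and square integrable by (5), so $g\to0$. The trajectory is slow.

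Now suppose $0<\rho\to0$. Write $N_k=N(k\tau)$ and $\rho_k=\rho(k\tau)$, and call $k$ *good* if $N_k\le4C_1\rho_k^{1+\nu}$. For good $k$, Lemma 3.1 and (5) give

$$\rho_k^2-\rho_{k+1}^2\le C\rho_k^{2+2\nu}.$$

If $k$ is also large, then $\rho_{k+1}^2\ge\rho_k^2/2$, and therefore

$$N_{k+1}\le2C_1\rho_k^{1+\nu}\le4C_1\rho_{k+1}^{1+\nu}.$$

So either all large $k$ are good, or no large $k$ is good.

In the first case, Lemma 3.1 and $\rho_{k+1}^2\ge\rho_k^2/2$ show that the trajectory is slow. In the second case, $N_{k+1}\le N_k/2$ for large $k$, so $\rho_k^{1+\nu}\le N_k/(4C_1)=O(2^{-k})$. The trajectory is then fast, with $\lambda_1=(\ln2)/(3\tau)$. ∎

The stable directions at $(x,0)$ depend only Hölder continuously on $x$, so the usual dimension count does not show that fast trajectories are exceptional. We use a slicing argument instead.

**Lemma 3.3.** *If $M$ has no isolated point, the initial states of fast trajectories form a Lebesgue null set.*

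*Proof.* Let $\Phi$ be the time-one map of (4), which is a $C^1$ diffeomorphism. Fix $x\in M$, and put $d=\dim\ker H_x$. By Theorem 2.2, $d\ge1$. The matrix $A=D\Phi(x,0)$ preserves

$$X_c=(\ker H_x)^2,\qquad X_s=(\operatorname{ran}H_x)^2.$$

Its spectrum on $X_c$ is $\{1\}$, and its spectral radius on $X_s$ is less than one.

Choose $q\in[e^{-\lambda_1/3},1)$ larger than that spectral radius. For some $\eta>0$, there are norms $|\cdot|$ on the two subspaces such that

$$|A\xi|\ge(q+\eta)|\xi|\ \text{ on }X_c,\qquad |A\xi|\le(q-\eta)|\xi|\ \text{ on }X_s.$$

Give $X_c\oplus X_s$ the maximum norm. Take a closed ball $B\subset\mathcal D$ centered at $(x,0)$ so small that $\Phi-A$ is $\eta$-Lipschitz on $B$ and $B\cap(M\times\{0\})$ has Hausdorff dimension $d$.

Let $p_1,p_2\in B$, $\xi=p_1-p_2$ and $\xi^+=\Phi(p_1)-\Phi(p_2)$. If $|\xi_s|\le|\xi_c|$, then

$$|\xi_c^+|\ge q|\xi|\ge|\xi_s^+|. \tag{7}$$

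Let $Z_B$ be the compact set of states whose forward orbit stays in $B$ and satisfies $\rho(s)\le e^{-\lambda_1s}$ for all $s\ge0$. The orbit of $p\in Z_B$ has a limit $\pi(p)\in B\cap(M\times\{0\})$, and $|\Phi^k(p)-\pi(p)|\le Cq^{3k}$.

Suppose $p_1,p_2\in Z_B$ and $p_1-p_2\in X_c$. Iterating (7) gives

$$|p_1-p_2|\le q^{-k}\big(|\pi(p_1)-\pi(p_2)|+Cq^{3k}\big)\qquad\text{for all }k\ge0.$$

Optimizing over $k$, we get $|p_1-p_2|\le C|\pi(p_1)-\pi(p_2)|^{2/3}$. Each slice of $Z_B$ parallel to $X_c$ is therefore a $\frac23$-Hölder image of a set of dimension at most $d$. Its Hausdorff dimension is at most $3d/2<2d=\dim X_c$. By Fubini's theorem, $Z_B$ is null.

The interiors of countably many such balls cover $M\times\{0\}$. A fast trajectory converges to a point of that set, so its initial state lies in one of the countably many null sets $\Phi^{-m}(Z_B)$. ∎

Next we control the direction of a slow trajectory. For the rest of this subsection, constants may depend on the trajectory. Since $\|g\|=o(\rho)$, (2) gives $\|u\|/\rho\to1$. After a shift of time we may therefore define

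$$\omega=\frac{u}{\|u\|},\qquad\sigma(s)=\int_0^s\|u\|,$$

and then

$$\frac{d\theta}{d\sigma}=\omega+o(1). \tag{8}$$

Let $x(s)\in M$ be any point nearest to $\theta(s)$, and abbreviate $P_s=P_{x(s)}$ and $Q_s=Q_{x(s)}$.

**Lemma 3.4.** *Let $\nu>1/2$ and consider a slow trajectory. There is $\ell_*>0$ such that, uniformly over $s_2\ge s_1$ with $\ell:=\sigma(s_2)-\sigma(s_1)\le\ell_*$,*

$$
\|\omega(s_2)-\omega(s_1)\|\le C\ell^\nu+o(1),\qquad
\|P_{s_1}(\omega(s_2)-\omega(s_1))\|\le C\ell^{2\nu}+o(1)
$$

*as $s_1\to\infty$.*

*Proof.* We have

$$\omega'=-\frac{g-\langle g,\omega\rangle\omega}{\|u\|}.$$

If $\lim\rho>0$, then $d\omega/d\sigma\to0$ and both claims follow. So assume $\rho\to0$. After a further shift of time, $\rho\le1$, $N\le C\rho^{1+\nu}$, $\|u\|\ge\rho/2$ and $\rho(s+1)\ge\rho(s)/2$ for all $s\ge0$. Integer subscripts will denote values at integer times.

**Step 1: one time step.** We have $\mu\|Q_su\|\le\|H_{x(s)}u\|\le N+C\rho^{1+\nu}$. Since $P_sH_{x(s)}=0$, (2) and (3) give $\|P_sg\|\le C\|g\|^{1+\nu}\le C\rho^\nu\|g\|$. Hence

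$$
\|Q_s\omega\|\le C\rho^\nu,\qquad\|P_sg\|+|\langle g,\omega\rangle|\le C\rho^{1+2\nu}. \tag{9}
$$

For $s\in[j,j+1]$ we have $\|x(s)-x(j)\|\le C\rho_j$, so $\|P_s-P_j\|\le C\rho_j^\nu$. The formula for $\omega'$ now gives

$$
\|\omega'\|\le C\rho_j^\nu,\qquad\|P_j\omega'\|\le C\rho_j^{2\nu}\qquad\text{on }[j,j+1]. \tag{10}
$$

**Step 2: many steps.** For integers $i\le k$, put $\ell_{ik}=\sigma(k)-\sigma(i)$ and $U_{ik}=P_i(\omega_k-\omega_i)$. If $i<k$, then $\rho_k\le\rho_i\le4\ell_{ik}$ and $\|x(k)-x(i)\|\le C\ell_{ik}$. By (3) and (9),

$$
\|P_i-P_k\|+\|Q_i(\omega_k-\omega_i)\|\le C\ell_{ik}^\nu. \tag{11}
$$

We prove by induction on $k-i$ that

$$
\|U_{ik}\|\le\Lambda\ell_{ik}^{2\nu}\qquad\text{whenever }\ell_{ik}\le\ell_*:=\Lambda^{-1/\nu}, \tag{12}
$$

with $\Lambda$ chosen below. The case $k=i$ is trivial.

For $k>i$, write $\ell=\ell_{ik}$, and let $j\in[i,k)$ be the largest integer with $\ell_{ij}\le\ell/2$. Then $\ell_{j+1,k}\le\ell/2$, and

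$$
\begin{aligned}
U_{ik}={}&U_{ij}+U_{j+1,k}+P_j(\omega_{j+1}-\omega_j)\\
&+(P_i-P_j)(\omega_{j+1}-\omega_j)+(P_i-P_{j+1})(\omega_k-\omega_{j+1}).
\end{aligned}
$$

The induction hypothesis, (11) and $\Lambda\ell^\nu\le1$ give $\|\omega_k-\omega_{j+1}\|\le(1+C)\ell^\nu$. By (10) and (11), the last three terms have total norm at most $C_2\ell^{2\nu}$, with $C_2$ independent of $\Lambda$. Thus

$$\|U_{ik}\|\le(2^{1-2\nu}\Lambda+C_2)\ell^{2\nu}.$$

Because $\nu>1/2$, the choice $\Lambda=C_2/(1-2^{1-2\nu})$ closes the induction.

Estimates (11) and (12) prove the lemma at integer times. Within one time step, $\omega$ and $P_s$ vary by $O(\rho^\nu)=o(1)$, which gives the general case. ∎

**Theorem 3.5.** *Let $f\in\mathcal F_\nu(r)$ have no isolated minimizer. Outside a null set of initial states in $\mathcal D$, which does not depend on $\alpha$, the following hold.*

1. *We have $\rho(s)\ge c(1+s)^{-1/(2\nu)}$. Consequently $T=\infty$ for every $\alpha\in[-2\nu,0)$.*
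2. *If $\nu\ge1/2$, the path of $\theta$ has infinite length.*
3. *If $\nu>1/2$, then $\theta$ has no limit as $t\uparrow T$, for any $\alpha$. Its set of cluster points is a (possibly empty) union of complete geodesics of $M$.*

*Proof.* By Lemmas 3.2 and 3.3, it suffices to treat a slow trajectory. By (5),

$$(\rho^{-2\nu})'=2\nu a\,\frac{\|g\|^2}{\rho^{2+2\nu}}\le C.$$

Integrating and using (6) proves 1).

If $\nu\ge1/2$, then $\int\rho\,ds=\infty$. Hence $\sigma\to\infty$, and (8) gives 2).

For 3), suppose $\theta(s_m)\to\bar x$ with $s_m\to\infty$. Consider the curves

$$\Gamma_m(t)=\theta\big(\sigma^{-1}(\sigma(s_m)+t)\big).$$

Their domains exhaust $\mathbb R$. By (8) and Lemma 3.4, their derivatives are bounded and equicontinuous on compact intervals. A subsequence therefore converges in $C^1_{\rm loc}$ to a unit-speed curve $\Gamma$ with $\Gamma(0)=\bar x$. Every point of $\Gamma$ is a cluster point of $\theta$, and it lies in $M$ because $g\to0$.

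Passing to the limit in Lemma 3.4 gives, for $0\le h\le\ell_*$,

$$\|\Gamma'(t+h)-\Gamma'(t)\|\le Ch^\nu,\qquad\|P_{\Gamma(t)}(\Gamma'(t+h)-\Gamma'(t))\|\le Ch^{2\nu}.$$

By (3) and the first bound, the second bound also holds with $P_{\Gamma(t+h)}$ in place of $P_{\Gamma(t)}$, which covers negative increments. Since $2\nu>1$, $\Gamma$ is a complete geodesic. It is nonconstant, so $\theta$ cannot converge. ∎

The next proposition shows that part 1) is exact when $\nu=1$ and $M$ is compact. It also shows that the hypothesis on isolated minimizers is needed.

**Proposition 3.6.** *Let $f\in\mathcal F_\nu(r)$. If $M$ is compact, every trajectory in $\mathcal D$ satisfies $\rho=O(s^{-1/2})$, so $T<\infty$ for $\alpha<-2$. If $M$ is a single point, every trajectory in $\mathcal D$ converges in finite time for every $\alpha<0$.*

*Proof.* Consider a nonconstant trajectory, and put $E=\rho^2/2$ and $w=\theta-au$. Then $w'=u$ and $(1/E)'=a\|g\|^2/E^2$. By (2), $w$ is bounded and $f(\theta)\le C\|g\|$. Since $\|u\|^2=2E-2f$,

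$$
\begin{aligned}
\Big(\frac{\langle w,u\rangle}{E}\Big)'
&=2-\frac{2f+\langle w,g\rangle}{E}+a\langle w,u\rangle\frac{\|g\|^2}{E^2}\\
&\ge2-C\frac{\|g\|}{E}-C\frac{\|g\|^2}{E^2}\ \ge\ 1-C_3\Big(\frac1E\Big)'.
\end{aligned}
$$

Thus $(\langle w,u\rangle+C_3)/E\ge s-C$, which gives $E=O(1/s)$.

If $M=\{x\}$, then $\theta\to x$ and $H_x\succeq\mu I$. So $N\ge c\rho$ eventually, while $\rho\to0$. The trajectory cannot be slow, and is therefore fast. ∎

### C. Stability analysis: roughness restores stopping

Now let $f\in\mathcal F_1(r)$ and fix $\nu\in(0,1)$. We deform $M$ so that it stays away from straight lines at all small scales and in all directions. In this subsection, constants do not depend on the trajectory, and they depend on $\varepsilon$ only when so indexed.

Choose $b>1$ with

$$b^{1-\nu}\ge1+\sqrt n\,(\pi^2n+4). \tag{13}$$

Let $(i_k,j_k)_{k\ge0}$ run through $\{1,\dots,n\}^2$ with period $n^2$, and let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Define

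$$
\phi_k(y)=b^{-k(1+\nu)}\cos(b^ky_{i_k})\,\mathbf e_{j_k},\qquad G_0=\mathrm{id}+\varepsilon\sum_{k\ge0}\phi_k.
$$

We have $\|D^m\phi_k\|\le b^{k(m-1-\nu)}$, and $\sum_k\min\{b^{-k\nu},b^{k(1-\nu)}h\}\le Ch^\nu$ for $h>0$. Therefore $\|G_0-\mathrm{id}\|_{C^{1,\nu}}\le C\varepsilon$. For small $\varepsilon$, $\|DG_0-I\|\le1/2$ and $G_0$ is a diffeomorphism of $\mathbb R^n$. Put

$$\tilde M=G_0^{-1}(M),\qquad\delta(y)=\operatorname{dist}(y,\tilde M).$$

The function $f\circ G_0$ need not be $C^2$, so we confine each frequency to a neighborhood of $\tilde M$. Let $\chi_k$ be the indicator of $\{\delta\le b^{-k}/2\}$, mollified at radius $b^{-k}/4$. Then $\chi_k=1$ on $\tilde M$, its support lies in $\{\delta<b^{-k}\}$, and $\|D^m\chi_k\|\le Cb^{km}$ for $m\le3$. Set

$$
G=\mathrm{id}+\varepsilon\sum_{k\ge0}\chi_k\phi_k,\qquad\tilde f=f\circ G. \tag{14}
$$

**Lemma 3.7.** *For small $\varepsilon>0$, we have $\tilde f\in\mathcal F_\nu(r)$, the minimizer set of $\tilde f$ is $\tilde M$, and $\|\tilde f-f\|_{C^{2,\nu}}\le C\varepsilon^{1-\nu}$.*

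*Proof.* The products $\chi_k\phi_k$ obey the same derivative bounds as $\phi_k$ through order three, up to a constant. So $\|G-\mathrm{id}\|_{C^{1,\nu}}\le C\varepsilon$, and $G$ is a diffeomorphism with $\|DG-I\|\le1/2$. Since $G=G_0$ on $\tilde M$, we have $G^{-1}(M)=\tilde M$. The identity $\nabla\tilde f=DG^\top(\nabla f\circ G)$ gives the PL inequality on $\{\tilde f<r\}$ with constant $\mu/4$.

Off $\tilde M$, only the terms with $b^{-k}>\delta$ contribute to (14). Hence $G$ is smooth there, $G=\mathrm{id}$ on $\{\delta\ge1\}$, and

$$\|D^2G\|\le C\varepsilon\delta^{\nu-1},\qquad\|D^3G\|\le C\varepsilon\delta^{\nu-2}.$$

Off $\tilde M$, the chain rule gives

$$
\nabla^2\tilde f=DG^\top(\nabla^2f\circ G)DG+S,\qquad S=\sum_i(\partial_if\circ G)\nabla^2G_i. \tag{15}
$$

At a point of $\tilde M$, the map $\nabla f\circ G$ vanishes and is differentiable, while $DG$ is continuous. So $\nabla\tilde f$ is differentiable there too, and (15) holds with $S=0$.

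Since $\|\nabla f\circ G\|\le2L\delta$, we obtain

$$\|S\|\le C\varepsilon\min\{\delta,1\}^\nu\ \text{ everywhere},\qquad\|DS\|\le C\varepsilon\delta^{\nu-1}\ \text{ off }\tilde M.$$

To estimate $S(y)-S(\bar y)$, use the first bound when $\|y-\bar y\|\ge\delta(y)/2$. Otherwise integrate the second bound along the segment. This gives $\|S\|_{C^{0,\nu}}\le C\varepsilon$, and hence $\tilde f\in\mathcal F_\nu(r)$.

Finally, $\nabla^2f\circ G-\nabla^2f$ has supremum $O(\varepsilon)$ and Lipschitz constant $O(1)$. Its $C^{0,\nu}$ norm is therefore $O(\varepsilon^{1-\nu})$, and by (15) so is that of $\nabla^2\tilde f-\nabla^2f$. The difference $\tilde f-f$ and its gradient are $O(\varepsilon)$, because they vanish outside $\{\delta<1\}$, on which $\nabla f$ is bounded. ∎

**Lemma 3.8.** *The mean of $\delta$ over any line segment of length $\ell$ is at least $c_\varepsilon\min\{\ell,1\}^{1+\nu}$.*

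*Proof.* It suffices to treat $\ell\le\ell_0$ for some $\ell_0=\ell_0(\varepsilon)\le1$, since longer segments split into pieces with lengths in $[\ell_0/2,\ell_0]$. Write the segment as $y(t)=y_0+t\omega$, with $0\le t\le\ell$ and $\|\omega\|=1$.

If $\delta(y_0)\ge2\ell$, then $\delta\ge\ell$ along the segment and we are done. Otherwise there is $x\in M$ with $\|G_0(y(t))-x\|\le6\ell$ for all $t$. By Lemma 2.3 and Theorem 2.2, $H_x$ has a unit eigenvector $\xi$ with eigenvalue at least $\mu$. Put

$$\psi(t)=\langle\xi,G_0(y(t))-x\rangle.$$

Applying (3) to $f$ with exponent one gives

$$
2L\,\delta(y(t))\ge\|\nabla f(G_0(y(t)))\|\ge\mu|\psi(t)|-36K\ell^2. \tag{16}
$$

Choose $i,j$ with $|\omega_i|,|\xi_j|\ge n^{-1/2}$. Let $k$ be the least index such that $(i_k,j_k)=(i,j)$ and $h:=\pi b^{-k}/|\omega_i|\le\ell/3$. By periodicity, $h\ge b^{-n^2}\ell/3$, so $b^{-k}\asymp h\asymp\ell$.

Consider $\Delta(t)=\psi(t+h)-2\psi(t)+\psi(t-h)$ on $[h,2h]$. The affine part of $\psi$ cancels. In units of $\varepsilon b^{-k(1+\nu)}$, the terms $\phi_m$ contribute as follows.

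- The term $m=k$ changes sign under a shift by $h$. Its contribution has mean absolute value $8|\xi_j|/\pi\ge2n^{-1/2}$.
- The terms $m<k$ contribute at most $\pi^2n/(b^{1-\nu}-1)$ in total, by their second-derivative bounds.
- The terms $m>k$ contribute at most $4/(b^{1+\nu}-1)$ in total, by their amplitude bounds.

By (13), the last two quantities sum to at most $n^{-1/2}$. Hence

$$2\int_0^\ell|\psi|\ge\int_h^{2h}|\Delta|\ge\varepsilon n^{-1/2}h\,b^{-k(1+\nu)}\ge c\varepsilon\ell^{2+\nu}.$$

By (16), the mean of $\delta$ is at least $c\varepsilon\ell^{1+\nu}-C\ell^2$. Since $\nu<1$, the claim follows for small $\ell_0$. ∎

**Theorem 3.9.** *Let $f\in\mathcal F_1(r)$ and $\nu\in(0,1)$, and let $\tilde f$ be given by (14) with $\varepsilon>0$ sufficiently small. For all gains $\beta\in(0,1)$ and $\kappa>0$, the flow (1) for $\tilde f$ has the following properties at every initial state in its domain $\mathcal D$, where $\rho_0=\rho(0)$.*

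1. *We have $\rho(s)=O(s^{-1/(2\nu)})$. For every $\alpha<-2\nu$,*
$$T\le C_\varepsilon\big(\rho_0^{|\alpha|-2\nu}+\rho_0^{|\alpha|+2}\big).$$
2. *If $\nu<1/2$, the path of $\theta$ has length at most $C_\varepsilon(\rho_0^{1-2\nu}+\rho_0^3)$, and the flow is finite-time semistable on $\mathcal D$ for every $\alpha<-2\nu$.*

*If $f$ has no isolated minimizer, then almost every trajectory satisfies $\rho(s)=\Theta(s^{-1/(2\nu)})$, and its settling time is finite exactly when $\alpha<-2\nu$.*

*Proof.* Here $g=\nabla\tilde f(\theta)$. Fix $s$ and put $J=\big(\int_s^{s+1}\|g\|^2\big)^{1/2}$. Integrating (4) gives

$$\theta(s+h)=\theta(s)+hu(s)-\int_0^h(a+h-t)\,g(s+t)\,dt.$$

For $h\in[0,1]$, the integral has norm at most $(1+a)J$. Also $\delta(\theta)\le C\|g\|$ by (2). So the mean of $\delta$ over the segment $\theta(s)+[0,1]u(s)$ is at most $CJ$. By Lemma 3.8,

$$J\ge c_\varepsilon\min\{\|u(s)\|,1\}^{1+\nu}.$$

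The same bound on the mean gives $\delta(\theta(s))\le CJ+\|u(s)\|$, so $\rho(s)\le C(J+\|u(s)\|)$ by (2). One of $J$ and $\|u(s)\|$ is therefore at least $c\rho(s)$. In either case $J\ge c_\varepsilon\min\{\rho(s),1\}^{1+\nu}$. With $\rho_k=\rho(k)$, (5) yields

$$
\rho_k^2-\rho_{k+1}^2\ge c_\varepsilon\min\{\rho_k,1\}^{2+2\nu}. \tag{17}
$$

Assume the trajectory is nonconstant. By (17), at most $C_\varepsilon\rho_0^2$ indices have $\rho_k>1$. At all other indices, $\rho_k-\rho_{k+1}\ge c_\varepsilon\rho_k^{1+2\nu}$. Convexity then gives $\rho_{k+1}^{-2\nu}-\rho_k^{-2\nu}\ge c_\varepsilon$, which proves the decay rate.

Let $q>2\nu$ and $m=q-2\nu$. The inequality $1-t^m\ge\min\{m,1\}(1-t)$ on $[0,1]$ shows that $\rho_k^m-\rho_{k+1}^m\ge c_\varepsilon\rho_k^q$ whenever $\rho_k\le1$. Summing,

$$
\int_0^\infty\rho^q\,ds\le\sum_{k\ge0}\rho_k^q\le C_\varepsilon\big(\rho_0^{q-2\nu}+\rho_0^{q+2}\big),
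$$

where the constant also depends on $q$. Taking $q=|\alpha|$ and using (6) proves 1).

If $\nu<1/2$, we may take $q=1$. Since $\|\theta'\|\le C\rho$, this gives the length bound and the convergence of $\theta$. As the initial state approaches an equilibrium, both the length bound and $\sup\|v\|\le C\rho_0$ tend to zero. This proves Lyapunov stability, and hence 2).

The last statement follows from Theorem 3.5, because $\tilde M$ is homeomorphic to $M$. ∎

Three comments help to interpret these theorems.

- **Roughness acts as friction.** By (17) and the proof of Theorem 3.5, the speed of a slow trajectory decays as it would under a friction force of size $\|u\|^{1+2\nu}$. Such a force has finite stopping distance exactly when $\nu<1/2$.
- **The effect comes from the pure integrator.** For the flows of [1] with $\beta,\gamma\in(0,1)$, the PL inequality makes their Lyapunov function decay exponentially in unscaled time. Every $\alpha<0$ then works, regardless of $M$ and $\nu$.
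- **At $\nu=1/2$, nonconvergence persists if $M$ is a curve.** If a slow trajectory converged, (9) would force $\omega$ to converge to one of the two unit tangents at the limit. This contradicts (8) and $\sigma\to\infty$.

For the range of scalings considered in [1], the answer is complete.

**Corollary 3.10.** *Let $n\ge2$, $\nu\in(0,1]$ and $\alpha\in[-1,0)$. The following are equivalent.*

1. *$\alpha<-2\nu$.*
2. *For some $f\in\mathcal F_\nu(\infty)$ with more than one minimizer, (1) converges in finite time from a set of initial states of positive measure.*
3. *For some such $f$, (1) is globally finite-time semistable.*

*Moreover, if $f\in\mathcal F_\nu(\infty)$ with $\nu\ge1/2$, then (1) converges in finite time from every initial state if and only if $f$ has a unique minimizer.*

*Proof.* Clearly 3) implies 2). By Lemma 2.3, $M$ is connected, so it is either one point or has no isolated point. Theorem 3.5 then shows that 2) implies 1). If 1) holds, then $\nu<1/2$, and Theorem 3.9 applied to $\theta_1^2/2$ gives 3). The final assertion follows from Theorem 3.5 and Proposition 3.6. ∎

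## IV. Illustration

The following examples are consequences of the results above and involve no simulation.

**A line of minimizers.** For $f(\theta)=\theta_1^2/2$ on $\mathbb R^2$, the component $v_2$ is conserved, and a trajectory converges exactly when $v_2(0)=0$. In particular, the null set in Theorem 3.5 can contain all states with $v(0)=0$. Now roughen $f$ with $\nu=1/4$. Every trajectory converges. Among the three exponents tested on the Rosenbrock function in [1], $\alpha=-0.75$ gives finite-time convergence from every state. For $\alpha=-0.5$ and $\alpha=-0.25$, almost every trajectory needs infinite time.

**A circle of minimizers.** Take $f(\theta)=(\|\theta\|^2-1)^2$ on $\mathbb R^2$ and $r<1$. For almost every state in $\mathcal D$, the cluster set of $\theta$ is the whole circle. With $\alpha=-1$, the trajectory circulates forever at a speed tending to $\beta$. With $\alpha<-2$, the objective and the momentum vanish in finite time, but $\theta$ has no limit. Roughening with $\nu<1/2$ restores finite-time convergence for all $\alpha<-2\nu$.

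**An isolated minimizer.** The Rosenbrock function is coercive, and its only critical point is a nondegenerate minimum. It therefore satisfies the PL inequality on every sublevel set. By Proposition 3.6, (1) converges in finite time from every state, although the Hessian is indefinite in places. The failure reported for the PI configuration in [1, Section IV] is thus not a property of the exact flow.

## V. Conclusion

On a continuum of minimizers, the scaling needed by the PI flow is limited by the Hölder exponent of the Hessian. The condition $\alpha<-2\nu$ is necessary for finite-time settling from a set of positive measure. For $\nu<1$ it is also sufficient on objectives arbitrarily close to any smooth PL objective. All trajectories can converge when $\nu<1/2$, and almost none converge when $\nu>1/2$.

One endpoint is left open. For $\nu=1/2$ and $\dim M\ge2$, we proved that almost every path has infinite length, but not that it fails to converge. This does not affect the range $\alpha\in[-1,0)$, in which infinite length already excludes finite-time convergence.
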